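# Donsker–Varadhan functionals and Dirichlet forms as optimal error exponents for quantum Markov semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal error exponent for testing whether many copies of a finite dimensional system follow a prescribed path of states, against the hypothesis that they are in equilibrium under a primitive quantum Markov semigroup. When all adaptive quantum strategies are allowed, the exponent is given by the Donsker–Varadhan formula with operator-valued test functions. When one observable commuting with the equilibrium state is measured repeatedly, and the semigroup is KMS symmetric, the exponent of a constant path is the relative entropy plus the elapsed time multiplied by the non-commutative Dirichlet form, minimized over the modular orbit of the state. This gives the statistical interpretation of the quantum logarithmic Sobolev inequality asked for by Benoist, Hänggli and Rouzé. The second result extends to ergodic states of finite range, translation invariant Gibbs samplers with commuting interactions. Both results have a strong converse. In both, the system size tends to infinity before the sampling interval tends to zero.

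## 1 Introduction

How much more does one learn about the state of a system by watching it for some time than by looking at it once? For an irreducible Markov chain on a finite set, with generator $L$ and stationary law $\pi$, large deviation theory gives a complete answer. By Sanov's theorem, the empirical measure of $n$ independent samples from $\pi$ is close to a law $\mu$ with probability about $e^{-nD(\mu\|\pi)}$. By the theorem of Donsker and Varadhan [12], the occupation measure of one trajectory of length $t$ is close to $\mu$ with probability about $e^{-tI(\mu)}$, where

$$I(\mu)=\sup_{u>0}\Big\{-\sum_x\mu(x)\frac{Lu(x)}{u(x)}\Big\}.\tag{1.1}$$

The two rates also appear in a single experiment [10, 20]. For $n$ independent stationary copies of the chain, the probability that the empirical measure stays close to $\mu$ throughout $[0,t]$ decays exponentially in $n$, at the rate

$$D(\mu\|\pi)+t\,I(\mu).\tag{1.2}$$

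If the chain is reversible, $I(\mu)$ is the Dirichlet form of $\sqrt{d\mu/d\pi}$. The logarithmic Sobolev inequality $\alpha D\le I$ then says that watching a copy for a time $t$ is worth at least $\alpha t$ additional samples.

The static half of this picture has a quantum version. The relative entropy $D(\rho\|\sigma)=\operatorname{Tr}[\rho(\ln\rho-\ln\sigma)]$ is the best exponent with which a test that accepts $\rho^{\otimes n}$ can reject $\sigma^{\otimes n}$ [15, 21]. The quantum Sanov theorem of [4] is formulated in the same terms.

The dynamical half has been studied for specified detectors, whose records satisfy large deviation principles [9, 17, 18] and concentration inequalities [14]. Benoist, Hänggli and Rouzé [2] showed that the tails of homodyne and counting records are controlled by the non-commutative Dirichlet form

$$I_{\mathcal L}(\rho)=\mathcal E_{\mathcal L}(\sigma^{-1/4}\sqrt\rho\,\sigma^{-1/4}).$$

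In their rate function, $I_{\mathcal L}$ is combined with the noise of the detector and minimized over $\rho$. They left open the problem of finding a statistical meaning for the quantum logarithmic Sobolev inequality [22],

$$\alpha\,D(\rho\|\sigma)\le I_{\mathcal L}(\rho)\quad\text{for all states }\rho.\tag{1.3}$$

In this article we prove two quantum versions of (1.2), in which the measurement is optimized. The first identifies the counterpart of (1.1), with no reversibility assumption. The second produces the Dirichlet form and solves the problem of [2].

**Quantum setup.** An observer has access to $n$ copies of a finite dimensional system at the times $0,t/m,\dots,t$, and must decide between two hypotheses.

- *Null hypothesis.* If left unobserved, the system is in the state $\gamma_s^{\otimes n}$ at each of these times $s$. The path $\gamma$ is given. The mechanism that produces it is unknown and may have memory.
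- *Alternative.* The copies are in equilibrium and evolve independently under a primitive quantum Markov semigroup $e^{s\mathcal L}$ with invariant state $\sigma$.

The observer must accept every process satisfying the null hypothesis with probability at least $1-\varepsilon$. We ask how fast the probability of accepting under the alternative can decay with $n$. We let $n\to\infty$ first and $m\to\infty$ afterwards.

**Summary of main results.** Theorem 1 allows all strategies, including adaptive ones with quantum memory. For a $C^1$ path and every $\varepsilon\in(0,1)$, the optimal exponent is

$$D(\gamma_0\|\sigma)+\int_0^tJ_{\mathcal L}(\gamma_s,\dot\gamma_s)\,ds.$$

For a constant path $\gamma=\rho$, the integrand is

$$J_{\mathcal L}(\rho,0)=\sup_{\mathcal K,\tau,u}\Big\{-\operatorname{Tr}\Big[(\rho\otimes\tau)\int_0^\infty(u+r)^{-1}(\mathcal L\otimes\mathrm{id})(u)\,(u+r)^{-1}dr\Big]\Big\}.\tag{1.4}$$

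Here $\tau$ is a state on a finite dimensional space $\mathcal K$, and $u>0$ acts on one copy of the system and on $\mathcal K$. This is (1.1) with operator-valued test functions. No regularization over copies is needed, although we have no bound on $\dim\mathcal K$. We also obtain the exact exponent for each finite $m$.

Theorem 2 concerns an observer who measures the same observable at every time, and whose observable commutes with the equilibrium state. The number of outcomes and the decision rule are arbitrary. If $\mathcal L$ is KMS symmetric, the optimal exponent of the constant path $\rho$ is

$$\xi_t(\rho)=D(\rho\|\sigma)+t\,\inf_{s\in\mathbb R}I_{\mathcal L}(\sigma^{is}\rho\,\sigma^{-is}).\tag{1.5}$$

Under GNS symmetry the infimum can be dropped. In either case, (1.3) is equivalent to $\xi_t(\rho)\ge(1+\alpha t)D(\rho\|\sigma)$ for all $\rho$, exactly as for classical chains.

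We prove (1.5), per unit volume, for every ergodic state of a lattice system. The dynamics may be any translation invariant, finite range, KMS symmetric sampler of a commuting finite range Hamiltonian, at any positive temperature. Non-commuting Hamiltonians are not covered. A qubit example shows that the exponent of Theorem 1 can be strictly larger than (1.5), so the restriction to one observable cannot be removed from Theorem 2.

The closest results in hypothesis testing are the following. Stein's lemma for two memoryless channels, with its strong converse, was proved recently [13, 25, 28]. Our null hypothesis is instead a family of processes with memory, constrained only through their marginals. Prescribed marginals also arise in zero-rate distributed testing, where the general quantum formula of [26] is regularized. The static term of Theorem 2 is the Stein exponent of an ergodic state; see [24].

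**Layout of the paper.** Section 2 fixes notation and defines the testing problem. Section 3 states the two theorems, which are proved in Sections 4 and 5. Section 6 contains examples.

## 2 Notations and preliminaries

All Hilbert spaces are finite dimensional, and $d=\dim\mathcal H$. Operators and maps are tacitly extended by the identity to further tensor factors. We equip $\mathcal B(\mathcal H)$ with the inner product $\langle X,Y\rangle=\operatorname{Tr}[X^*Y]$. A *channel* is a unital completely positive map $\Phi$, and its adjoint $\Phi^*$ acts on states.

We put $\mathbb E_\rho(X)=\operatorname{Tr}[\rho X]\,1$ and $\mathbb E=\mathbb E_{1/d}$. We write $\Phi\preceq\Psi$ if $\Psi-\Phi$ is completely positive. Every channel on $\mathcal B(\mathcal H)$ satisfies $\Phi\preceq d^2\mathbb E$. It has *full Kraus rank* if its Choi matrix is invertible, that is, if for some $C\ge d^2$,

$$C^{-1}\mathbb E\preceq\Phi\preceq C\,\mathbb E.\tag{2.1}$$

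The functions $f(x)=\ln x$ and $f(x)=x^\theta$, $0<\theta\le1$, are operator monotone. They satisfy Jensen's inequality $\Phi(f(u))\le f(\Phi(u))$ for every channel $\Phi$. See [27] for these facts and for the Rényi divergences used below.

### 2.1 Quantum Markov semigroups

Let $e^{t\mathcal L}$ be a semigroup of channels with a faithful invariant state $\sigma$. It is *primitive* if $e^{t\mathcal L}\to\mathbb E_\sigma$ as $t\to\infty$.

For a primitive semigroup, $e^{t\mathcal L}$ has full Kraus rank for every $t>0$. Indeed, the determinant of its Choi matrix is analytic in $t$ and has a nonzero limit, so it is nonzero at some $s\in(0,t)$. Then $e^{t\mathcal L}\succeq C^{-1}e^{(t-s)\mathcal L}\mathbb E=C^{-1}\mathbb E$ for some $C$.

Define

$$\hat{\mathcal L}(X)=\sigma^{-1/4}\mathcal L^*(\sigma^{1/4}X\sigma^{1/4})\sigma^{-1/4},\qquad \mathsf G=-\tfrac12(\hat{\mathcal L}+\hat{\mathcal L}^*).$$

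The maps $e^{t\hat{\mathcal L}}$ are Hilbert–Schmidt contractions, so $\mathsf G\ge0$. The Dirichlet form of [2] is

$$I_{\mathcal L}(\rho)=\langle\sqrt\rho,\mathsf G\sqrt\rho\rangle.$$

The generator is *KMS symmetric* if $\hat{\mathcal L}=-\mathsf G$. It is *GNS symmetric* if, in addition, it commutes with the modular group $X\mapsto\sigma^{is}X\sigma^{-is}$ [8].

Let $L_j$ be the Lindblad operators of $\mathcal L$. Splitting each $\sigma^{-1/4}L_j\sigma^{1/4}$ into real and imaginary parts gives self-adjoint operators $K,V_j$ such that

$$\mathsf G(X)=KX+XK-\sum_jV_jXV_j.\tag{2.2}$$

### 2.2 Processes and strategies

**Definition 1.** A *process* on a Hilbert space $\mathcal S$ consists of an auxiliary space $\mathcal R$, a state $\varrho$ on $\mathcal S\otimes\mathcal R$, and channels $\Psi_1,\dots,\Psi_m$ on $\mathcal B(\mathcal S\otimes\mathcal R)$. Its *history* is the sequence of marginals on $\mathcal S$ of the states $\Psi_k^*\cdots\Psi_1^*(\varrho)$, $0\le k\le m$.

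**Definition 2.** A *strategy* consists of a memory $\mathcal K$ in a state $\tau$, channels $\mathcal T_0,\dots,\mathcal T_{m-1}$ on $\mathcal B(\mathcal S\otimes\mathcal K)$, and an operator $0\le T\le1$ on $\mathcal S\otimes\mathcal K$. It accepts a process with probability

$$\operatorname{Tr}\big[(\varrho\otimes\tau)\,\mathcal T_0\Psi_1\mathcal T_1\cdots\mathcal T_{m-1}\Psi_m(T)\big].$$

It has *level* $\varepsilon$ for a history if it accepts every process with that history with probability at least $1-\varepsilon$.

For a projection $P$, the gentle measurement lemma states that $\|P\varrho P-\varrho\|_1\le2\sqrt{1-\operatorname{Tr}[\varrho P]}$. Applying it once for each measurement gives the following.

**Lemma 1.** Suppose that a strategy performs $j$ binary projective tests and accepts when all are passed. Suppose that each test performed at time $k$ is passed by $\rho_k\otimes\tau$ with probability at least $1-\eta$. Then the strategy has level $2j\sqrt\eta$ for the history $(\rho_0,\dots,\rho_m)$.

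## 3 Optimal error exponents

### 3.1 Arbitrary strategies

**Definition 3.** For a channel $\Phi$ and states $\rho,\rho'$ on $\mathcal H$, let

$$E_\Phi(\rho,\rho')=\sup_{\mathcal K,\tau,u}\big\{\operatorname{Tr}[(\rho'\otimes\tau)\ln u]-\operatorname{Tr}[(\rho\otimes\tau)\ln\Phi(u)]\big\}.$$

The supremum runs over finite dimensional $\mathcal K$, states $\tau$ on $\mathcal K$, and operators $u>0$ on $\mathcal H\otimes\mathcal K$. For a generator $\mathcal L$ and a traceless $v=v^*$, let

$$J_{\mathcal L}(\rho,v)=\sup_{\mathcal K,\tau,u}\big\{\operatorname{Tr}[(v\otimes\tau)\ln u]-\operatorname{Tr}[(\rho\otimes\tau)\,\mathrm D\!\ln_u(\mathcal Lu)]\big\},$$

where $\mathrm D\!\ln_u(Y)=\int_0^\infty(u+r)^{-1}Y(u+r)^{-1}dr$ is the derivative of the logarithm at $u$.

Equivalently, $E_\Phi(\rho,\rho')$ is the least constant $E$ such that, for all $\mathcal K$ and all $u>0$,

$$\mathbb E_{\rho'}(\ln u)\le\mathbb E_\rho(\ln\Phi(u))+E.\tag{3.1}$$

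**Proposition 1.** The functional $E_\Phi$ is non-negative and jointly convex. It vanishes exactly when $\rho'=\Phi^*(\rho)$, and it is finite under (2.1). Moreover,

$$E_{\Phi_1\otimes\Phi_2}(\rho_1\otimes\rho_2,\rho_1'\otimes\rho_2')=E_{\Phi_1}(\rho_1,\rho_1')+E_{\Phi_2}(\rho_2,\rho_2').$$

*Proof.* It is a supremum of linear functions, one of which is zero. It vanishes at $\rho'=\Phi^*(\rho)$ by Jensen's inequality. The converse follows by taking $u=1+sA$ with $s$ small. Under (2.1) we have $u\le C\,\mathbb E(u)$ and $\mathbb E(u)\le C\,\Phi(u)$, so $E_\Phi\le2\ln C$.

Product test functions give superadditivity. For subadditivity, apply (3.1) to each factor in turn, counting the other factor as part of $\mathcal K$. ∎

**Theorem 1.** Let $\Phi$ have full Kraus rank, let $\sigma$ be a faithful state, let $\rho_0,\dots,\rho_m$ be states on $\mathcal H$, and let $\varepsilon\in(0,1)$. Consider the process with initial state $\sigma^{\otimes n}$ and with all $m$ channels equal to $\Phi^{\otimes n}$. Let $\beta_n$ be the infimum of its acceptance probability over strategies of level $\varepsilon$ for $(\rho_0^{\otimes n},\dots,\rho_m^{\otimes n})$. Then

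$$\lim_{n\to\infty}-\frac1n\ln\beta_n=D(\rho_0\|\sigma)+\sum_{k=1}^mE_\Phi(\rho_{k-1},\rho_k).\tag{3.2}$$

Suppose that $\Phi=e^{t\mathcal L/m}$ with $\mathcal L$ primitive and $t>0$, and that $\rho_k=\gamma_{kt/m}$ for a $C^1$ path of states $\gamma$. Then, as $m\to\infty$, the right-hand side of (3.2) converges in $[0,\infty]$ to

$$D(\gamma_0\|\sigma)+\int_0^tJ_{\mathcal L}(\gamma_s,\dot\gamma_s)\,ds.$$

### 3.2 Reversible semigroups: monitoring one observable

Place a copy of $\mathcal H$ at each site of $\mathbb Z^\nu$. Let $\Lambda=\{1,\dots,\ell\}^\nu$ and $n=|\Lambda|$. Limits in $\Lambda$, and the symbol $o(1)$, refer to $\ell\to\infty$. The translate by $x$ of a local operator $a$ is denoted by $a_x$. We make two assumptions.

**(A1)** The operator $h$ is local and self-adjoint, and its translates commute with each other. The Hamiltonian $H_\Lambda$ is the sum of those $h_x$ that are supported in $\Lambda$, and $\sigma_\Lambda=e^{-H_\Lambda}/\operatorname{Tr}e^{-H_\Lambda}$.

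**(A2)** The generator $\mathcal L_\Lambda=\sum_{x\in\Lambda}\mathcal L_{x,\Lambda}$ leaves $\sigma_\Lambda$ invariant. For a fixed $r$, each $\mathcal L_{x,\Lambda}$ is a Lindbladian of uniformly bounded norm acting within distance $r$ of $x$. It is the translate of a fixed $\mathcal L_0$ whenever $x$ is at distance more than $r$ from $\Lambda^c$.

The inverse temperature is absorbed in $h$, and no mixing or primitivity is assumed. By (A1), for local $a$ the operator

$$\alpha_s(a)=\sigma_\Lambda^{is}\,a\,\sigma_\Lambda^{-is}$$

does not depend on $\Lambda$ once $a$ lies deep enough inside $\Lambda$. Its support stays in a finite set independent of $s$. This defines a group of automorphisms of the local algebra, commuting with translations.

A translation invariant state $\omega$ of the infinite lattice is *ergodic* if it is extremal among such states. With $\omega_\Lambda$ its density matrix on $\Lambda$, set

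$$\mathfrak d(\omega)=\lim_\Lambda\frac{D(\omega_\Lambda\|\sigma_\Lambda)}n,\qquad \mathfrak i(\omega)=\lim_\Lambda\frac{I_{\mathcal L_\Lambda}(\omega_\Lambda)}n,\qquad \mathfrak i_*(\omega)=\inf_{s\in\mathbb R}\mathfrak i(\omega\circ\alpha_s).$$

The first limit exists because the mean entropy and the pressure exist [7]. The second exists by Lemma 5 below.

**Definition 4.** A *monitoring strategy* is a projective measurement $\{P_a\}$ commuting with $\sigma_\Lambda$, together with a set $\mathcal A$ of records. The measurement is performed at each of the $m+1$ times, with the update $\varrho\mapsto P_a\varrho P_a$. The strategy accepts when $(a_0,\dots,a_m)\in\mathcal A$.

The commutation condition says exactly that the measurement leaves the equilibrium state invariant.

Fix $t>0$ and $\varepsilon\in(0,1)$. The equilibrium process has initial state $\sigma_\Lambda$ and channels $e^{t\mathcal L_\Lambda/m}$. Let $\beta_{\Lambda,m}$ be the infimum of its acceptance probability over monitoring strategies of level $\varepsilon$ for the history $(\omega_\Lambda,\dots,\omega_\Lambda)$.

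**Theorem 2.** Assume (A1) and (A2), and let $\omega$ be ergodic.

(i) We have
$$\liminf_{m\to\infty}\ \liminf_\Lambda\,-\frac1n\ln\beta_{\Lambda,m}\ \ge\ \mathfrak d(\omega)+t\,\mathfrak i_*(\omega).$$

(ii) If the $\mathcal L_\Lambda$ are KMS symmetric, then for every $m\ge1$,
$$\limsup_\Lambda\,-\frac1n\ln\beta_{\Lambda,m}\ \le\ \mathfrak d(\omega)+t\,\mathfrak i_*(\omega).$$

(iii) If the $\mathcal L_\Lambda$ are GNS symmetric, then $\mathfrak i_*(\omega)=\mathfrak i(\omega)$.

Independent copies correspond to $\nu=1$, $h=-\ln\sigma$ and $\omega=\rho^{\otimes\mathbb Z}$. In that case $\mathfrak d(\omega)=D(\rho\|\sigma)$ and $\mathfrak i(\omega)=I_{\mathcal L}(\rho)$, which gives (1.5).

**Corollary 1.** Let $\mathcal L$ be primitive and KMS symmetric, and let $t>0$. The logarithmic Sobolev inequality (1.3) holds with constant $\alpha$ if and only if the optimal monitoring exponent satisfies

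$$\xi_t(\rho)\ge(1+\alpha t)\,D(\rho\|\sigma)\quad\text{for all states }\rho.$$

*Proof.* Use (1.5) and the invariance of $D(\cdot\|\sigma)$ under the modular group. ∎

Thus (1.3) holds precisely when monitoring $n$ copies for a time $t$ is asymptotically at least as good as measuring $(1+\alpha t)n$ copies once.

Monitoring strategies are particular strategies. Theorems 1 and 2(i) therefore also give $J_{\mathcal L}(\rho,0)\ge\inf_sI_{\mathcal L}(\sigma^{is}\rho\sigma^{-is})$ for every primitive $\mathcal L$.

## 4 Proof of Theorem 1

Write $E_k=E_\Phi(\rho_{k-1},\rho_k)$. The lower bound on the exponent uses spectral projections, in the spirit of [15]. For the converse we construct a single process that has the required history and limits all strategies at once.

### 4.1 The lower bound

Fix $\eta>0$. For each $k$, choose $\mathcal K_k,\tau_k,u_k$ such that $a_k-b_k\ge E_k-\eta$, where

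$$a_k=\operatorname{Tr}[(\rho_k\otimes\tau_k)\ln u_k],\qquad b_k=\operatorname{Tr}[(\rho_{k-1}\otimes\tau_k)\ln\Phi(u_k)].$$

Prepare the memory in the state $\bigotimes_k\tau_k^{\otimes n}$, and define the projections

$$\Pi_k=\mathbf 1\big(u_k^{\otimes n}\ge e^{n(a_k-\eta)}\big),\qquad \Pi_k'=\mathbf 1\big(\Phi(u_k)^{\otimes n}\le e^{n(b_k+\eta)}\big).$$

Stein's lemma [15] provides projections $Q$ with $\operatorname{Tr}[\rho_0^{\otimes n}Q]\to1$ and $\operatorname{Tr}[\sigma^{\otimes n}Q]\le e^{-n(D(\rho_0\|\sigma)-\eta)}$.

The strategy first tests $Q$. It tests $\Pi_k'$ just before the $k$-th step and $\Pi_k$ just after it. It accepts if all tests are passed. By the law of large numbers and Lemma 1, it has level $\varepsilon$ for large $n$. On the other hand,

$$\Pi_k'\,\Phi^{\otimes n}(\Pi_k)\,\Pi_k'\le e^{-n(a_k-\eta)}\,\Pi_k'\,\Phi(u_k)^{\otimes n}\,\Pi_k'\le e^{-n(E_k-3\eta)}.$$

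Applying this for $k=m,\dots,1$ gives

$$-\tfrac1n\ln\beta_n\ge D(\rho_0\|\sigma)+\sum_kE_k-(3m+1)\eta.$$

### 4.2 A least favorable process

Fix states $\rho,\rho'$ with purifications $\psi,\psi'\in\mathcal H\otimes\mathcal H'$, where $\mathcal H'\cong\mathcal H$. Let $E=E_\Phi(\rho,\rho')$.

The next lemma removes the expectation $\mathbb E_\rho$ from the right-hand side of (3.1). It combines a random spot check, as in quantum cryptography [6], with a martingale decomposition of the kind used for Lipschitz observables in [11].

**Lemma 2.** Let $\eta>0$. For all large $N$ there is a channel $\Psi$ on $\mathcal B((\mathcal H\otimes\mathcal H')^{\otimes N})$ with two properties. First, $\Psi^*$ maps the pure state $\psi^{\otimes N}$ to $\psi'^{\otimes N}$. Second, for every $\mathcal K$ and every $u>0$ on $\mathcal H^{\otimes N}\otimes\mathcal K$,

$$\Psi(\ln u)\le\ln\Phi^{\otimes N}(u)+N(E+\eta).$$

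*Proof.* Let $e_i$ be the projection onto $\psi$ at site $i$. For $S\subset\{1,\dots,N\}$, let $e_S=\prod_{i\in S}e_i$. Let $\Phi_S$ act as $\mathbb E$ on the copies of $\mathcal H$ in $S$, and as $\Phi$ on the others. Define the channel

$$\Psi_S(X)=e_S\,\langle\psi'^{\otimes N}|X|\psi'^{\otimes N}\rangle+(1-e_S)\,\Phi_S(X)\,(1-e_S).$$

Let $\Psi$ be the average of $\Psi_S$ over all sets of size $q$, where $q$ will be chosen below. It has the first property.

Put $f_S=\ln\Phi_S(u)$ and $c=\ln C$. By (2.1) and operator monotonicity,

$$\|f_S-f_{S'}\|\le c\,|S\triangle S'|.$$

The operator $\Phi_S(\ln u)$ and the operator $f_S$ act trivially on the sites of $S$, so they commute with $e_S$. Apply (3.1) for $\Phi^{\otimes N}$ to the first term of $\Psi_S(\ln u)$, and Jensen's inequality to the second. For $|S|=q$ this gives

$$\begin{aligned}\Psi_S(\ln u)&\le e_S\big(\mathbb E_\rho^{\otimes N}f_\emptyset+NE\big)+(1-e_S)f_S\\&\le f_\emptyset+NE+2qc+e_S\big(\mathbb E_\rho^{\otimes N}f_S-f_S\big)e_S.\end{aligned}\tag{4.1}$$

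Let $\mathbb E_\rho^{(i)}$ denote $\mathbb E_\rho$ at site $i$. Then $\mathbb E_\rho^{\otimes N}f_S-f_S=\sum_iY_i$, where

$$Y_i=\mathbb E_\rho^{(1)}\cdots\mathbb E_\rho^{(i-1)}\big(\mathbb E_\rho^{(i)}f_S-f_S\big).$$

Comparing $f_S$ with $f_{S\cup\{i\}}$ shows that $\|Y_i\|\le2c$. Since $\mathbb E_\rho^{(i)}Y_i=0$, we have $e_iY_ie_i=0$. Hence, for every unit vector $\phi$,

$$\langle\phi,Y_i\phi\rangle\le4c\,\|(1-e_i)\phi\|\le2c\big(q^{-1/2}+q^{1/2}\|(1-e_i)\phi\|^2\big).$$

With $M=\sum_i(1-e_i)$, the last term of (4.1) is therefore at most $2c\,(Nq^{-1/2}+q^{1/2}e_SM)$.

The projections $e_i$ commute. On the subspace where $M=j$, the average of $e_SM$ over $S$ is at most $j(1-j/N)^q\le N/q$. Averaging (4.1) gives

$$\Psi(\ln u)\le f_\emptyset+NE+2qc+4cNq^{-1/2}.$$

Choose $q$ large, and then $N$ large. ∎

To obtain a strong converse we pass from logarithms to small powers, uniformly in $\mathcal K$.

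**Lemma 3.** Let $N\ge2/\eta$ and $\Psi$ be as in Lemma 2, and put $B=2C^N$. For $0<\theta\le1/(2B^2)$, every $\mathcal K$, and every $u\ge0$ on $\mathcal H^{\otimes N}\otimes\mathcal K$,

$$\Psi(u^\theta)\le e^{\theta N(E+2\eta)}\,\Phi^{\otimes N}(u)^\theta.$$

*Proof.* By continuity we may assume $u>0$. Set

$$w=\mathbb E^{\otimes N}(u),\qquad \hat u=u+C^{-N}w,\qquad v=\Phi^{\otimes N}(\hat u).$$

The operator $w$ acts on $\mathcal K$ only. By (2.1), $v\le2\Phi^{\otimes N}(u)$, and both $\hat u$ and $v$ lie between $B^{-1}w$ and $Bw$.

Write $\Psi(X)=V^*(X\otimes1)V$ with $V$ an isometry. It does not act on $\mathcal K$, so it commutes with powers of $w$. If $x=\operatorname{Re}z\in[-1,1]$, operator monotonicity gives

$$\|\hat u^{z/2}Vv^{-z/2}\|\le\|\hat u^{x/2}w^{-x/2}\|\,\|w^{x/2}v^{-x/2}\|\le B.$$

The entire function

$$g(z)=v^{-z/2}\,\Psi(\hat u^z)\,v^{-z/2}$$

therefore has norm at most $B^2$ on the unit disc. We have $g(0)=1$, and by Lemma 2,

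$$g'(0)=\Psi(\ln\hat u)-\ln v\le N(E+\eta).$$

Cauchy's estimates now give

$$g(\theta)\le1+\theta N(E+\eta)+2B^2\theta^2\le e^{\theta(N(E+\eta)+1)}.$$

Finally, use $\Psi(u^\theta)\le\Psi(\hat u^\theta)$, $v^\theta\le e^\theta\Phi^{\otimes N}(u)^\theta$ and $N\eta\ge2$. ∎

### 4.3 The converse

Fix $\eta$, and choose $N$ so that Lemma 3 applies to all pairs $(\rho_{k-1},\rho_k)$, with purifications $\psi_k$.

Define a process as follows. It starts in $\psi_0^{\otimes n}$. Its $k$-th channel $\Psi_k$ applies the channel of Lemma 2 to each of $\lfloor n/N\rfloor$ blocks, and resets each remaining site to $\psi_k$. Its history is $(\rho_k^{\otimes n})_k$.

On a remaining site, $\mathbb E_{\rho_k}(u^\theta)\le(\mathbb E_{\rho_k}u)^\theta\le C^{2\theta}\Phi(u)^\theta$. Since $\mathcal K$ is arbitrary in Lemma 3, we may apply it to one block after another. For $u\ge0$ on the system and any memory, this gives

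$$\Psi_k(u^\theta)\le C^{2N\theta}e^{\theta n(E_k+2\eta)}\,\Phi^{\otimes n}(u)^\theta.$$

Take any strategy of level $\varepsilon$. Put $u_m=T$ and $u_{k-1}=\mathcal T_{k-1}\Phi^{\otimes n}(u_k)$. The strategy accepts the alternative with probability $\beta=\operatorname{Tr}[(\sigma^{\otimes n}\otimes\tau)u_0]$.

Start from $T\le T^\theta$, and alternate the last display with Jensen's inequality for the channels $\mathcal T_k$. Since our process is accepted with probability at least $1-\varepsilon$,

$$1-\varepsilon\le C^{2Nm\theta}e^{\theta n\sum_k(E_k+2\eta)}\operatorname{Tr}[(\rho_0^{\otimes n}\otimes\tau)\,u_0^\theta].$$

Measure in an eigenbasis of $u_0$. Hölder's inequality and data processing for the Petz–Rényi divergence of order $1/(1-\theta)\le2$ give

$$\operatorname{Tr}[(\rho_0^{\otimes n}\otimes\tau)\,u_0^\theta]\le e^{\theta nD_{1/(1-\theta)}(\rho_0\|\sigma)}\,\beta^\theta.$$

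Hence

$$\limsup_n-\tfrac1n\ln\beta_n\le D_{1/(1-\theta)}(\rho_0\|\sigma)+\sum_k(E_k+2\eta).$$

Letting $\theta\to0$ and then $\eta\to0$ proves (3.2).

### 4.4 Continuous time

Let $0\le a<b\le t$ and $u_s=e^{(b-s)\mathcal L}u$. Then

$$\begin{aligned}&\operatorname{Tr}[(\gamma_b\otimes\tau)\ln u]-\operatorname{Tr}[(\gamma_a\otimes\tau)\ln e^{(b-a)\mathcal L}u]\\&\qquad=\int_a^b\Big(\operatorname{Tr}[(\dot\gamma_s\otimes\tau)\ln u_s]-\operatorname{Tr}[(\gamma_s\otimes\tau)\,\mathrm D\!\ln_{u_s}(\mathcal Lu_s)]\Big)ds.\end{aligned}$$

Taking suprema shows that $\sum_kE_k\le\int_0^tJ_{\mathcal L}(\gamma_s,\dot\gamma_s)\,ds$ for every $m$.

Conversely, keep $u$ and $\tau$ fixed, shrink $[a,b]$ to a point $s$, and only then take the supremum. This gives

$$\liminf\frac{E_{e^{(b-a)\mathcal L}}(\gamma_a,\gamma_b)}{b-a}\ge J_{\mathcal L}(\gamma_s,\dot\gamma_s).$$

Since $E_k\ge0$, Fatou's lemma completes the proof of Theorem 1. ∎

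## 5 Proof of Theorem 2

The plan is to build an observable that commutes with $\sigma_\Lambda$ and estimates the Dirichlet form. For the converse, we show that the spectral measure of $\mathsf G_\Lambda/n$ in the vector $\sqrt{\omega_\Lambda}$ concentrates at $\mathfrak i(\omega)$.

Throughout, $\delta=t/m$. We write $\mathsf L_A$ and $\mathsf R_A$ for left and right multiplication by $A$. For a projection $P$, we write $\mathsf P(X)=PXP$. If $P$ commutes with $\sigma_\Lambda$, the equilibrium process gives the outcome $P$ at all $m+1$ times with probability

$$p_\Lambda(P)=\big\langle\mathsf P\sqrt{\sigma_\Lambda},\,(\mathsf Pe^{\delta\hat{\mathcal L}_\Lambda})^m\,\mathsf P\sqrt{\sigma_\Lambda}\big\rangle.\tag{5.1}$$

### 5.1 The density of the Dirichlet form

Let $\mathsf G$ be any map of the form (2.2), and put $I(\tau)=\langle\sqrt\tau,\mathsf G\sqrt\tau\rangle$. Call $A=A^*$ a *minorant* of $\mathsf G$ if $\operatorname{Tr}[\tau A]\le I(\tau)$ for all $\tau\ge0$.

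**Lemma 4.** We have $I(\tau)=\sup_A\operatorname{Tr}[\tau A]$, the supremum being over minorants. If $A$ and $B$ are minorants, then

$$\mathsf G\ge\tfrac12(\mathsf L_A+\mathsf R_B).$$

In particular, $A\otimes1$ is a minorant of $\mathsf G\otimes\mathrm{id}$.

*Proof.* The function $I$ is continuous and homogeneous of degree one. It is convex by the theorem of Wigner and Yanase [29]. This gives the first claim.

Let $X=\sum_kx_k|e_k\rangle\langle f_k|$ be a singular value decomposition. For $V=V^*$,

$$\operatorname{Tr}[X^*VXV]=\sum_{k,l}x_kx_l\langle e_k,Ve_l\rangle\langle f_l,Vf_k\rangle\le\tfrac12\sum_{k,l}x_kx_l\big(|\langle e_k,Ve_l\rangle|^2+|\langle f_l,Vf_k\rangle|^2\big).$$

Therefore

$$\langle X,\mathsf GX\rangle\ge\tfrac12\big(I(XX^*)+I(X^*X)\big)\ge\tfrac12\langle X,(\mathsf L_A+\mathsf R_B)X\rangle.$$

This operator inequality survives tensoring with the identity. Taking $B=A$ gives the last claim. ∎

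By (A1), conjugation by powers of $\sigma_\Lambda$ enlarges supports by a bounded amount. So $\hat{\mathcal L}_\Lambda$ and $\mathsf G_\Lambda$ are sums of $n$ uniformly bounded terms of finite range. Away from the boundary, the terms of $\mathsf G_\Lambda$ are translates of one map $\mathsf G_0$ of the form (2.2). Let $I_0$ be the associated function. Let $\mathcal M$ be the set of local operators that are minorants of $\mathsf G_0$ on some finite region, and hence on every larger one.

For local $a$, put $\bar a=\frac1n\sum_xa_x$. The sum omits a boundary layer of $\Lambda$ of fixed width, large enough for the finitely many local operators under consideration. We shall use three facts.

First, the commutators between the maps $\mathsf G_\Lambda/n$, $\mathsf L_{\bar a}$ and $\mathsf R_{\bar b}$ have norm $O(1/n)$. Second, summing Lemma 4 over sites gives

$$\mathsf G_\Lambda/n\ge\tfrac12(\mathsf L_{\bar A}+\mathsf R_{\bar B})-o(1)\qquad(A,B\in\mathcal M).\tag{5.2}$$

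Third, if $\omega$ is ergodic, the mean ergodic theorem gives

$$\|(\bar a-\omega(a))\sqrt{\omega_\Lambda}\|_2\to0.\tag{5.3}$$

**Lemma 5.** For translation invariant $\omega$, the limit $\mathfrak i(\omega)$ exists, and

$$\mathfrak i(\omega)=\sup_{\Delta}I_0(\omega_\Delta)=\sup_{A\in\mathcal M}\omega(A),$$

where $\Delta$ runs over finite regions containing the support of $\mathsf G_0$. If $\omega$ is ergodic, the spectral measure of $\mathsf G_\Lambda/n$ in the unit vector $\sqrt{\omega_\Lambda}$ converges weakly to the point mass at $\mathfrak i(\omega)$.

*Proof.* By Lemma 4, $I_0(\omega_\Delta)$ increases with $\Delta$ to $\sup_{\mathcal M}\omega(A)$, and it is bounded by $\|\mathsf G_0\|$. Up to a boundary term, $I_{\mathcal L_\Lambda}(\omega_\Lambda)$ is the sum of $I_0(\omega_{\Lambda-x})$ over the bulk sites $x$. This proves the first statement.

The spectral measures have uniformly bounded supports. Let $\mu$ be a limit point; its mean is $\mathfrak i(\omega)$. Take $A\in\mathcal M$ and a real polynomial $f$, and put $Y=f(\mathsf G_\Lambda/n)\sqrt{\omega_\Lambda}$. By the commutator bound and (5.3), both $\mathsf L_{\bar A}Y$ and $\mathsf R_{\bar A}Y$ equal $\omega(A)Y+o(1)$. Evaluating (5.2) in $Y$, with $B=A$, gives

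$$\int(\lambda-\omega(A))f(\lambda)^2\,d\mu(\lambda)\ge0.$$

Since $f$ and $A$ are arbitrary, $\mu$ is supported in $[\mathfrak i(\omega),\infty)$. Given its mean, it is the point mass at $\mathfrak i(\omega)$. ∎

Let $\mathcal L_\Lambda^s$ be the generator obtained by conjugating the Hamiltonian and the Lindblad operators of $\mathcal L_\Lambda$ by $\sigma_\Lambda^{is}$. It satisfies (A2), and it is KMS symmetric when $\mathcal L_\Lambda$ is. Its local term $\mathsf G_0^s$ is obtained by applying $\alpha_s$ to the operators $K,V_j$ of $\mathsf G_0$, so its minorants form the set $\alpha_s(\mathcal M)$. By Lemma 5,

$$\lim_\Lambda\tfrac1nI_{\mathcal L^s_\Lambda}(\omega_\Lambda)=\mathfrak i(\omega\circ\alpha_s).\tag{5.4}$$

Under GNS symmetry, $\mathcal L^s_\Lambda=\mathcal L_\Lambda$. This proves Theorem 2(iii).

### 5.2 Typical projections

From now on $\omega$ is a fixed ergodic state, and we write $\mathfrak d,\mathfrak i,\mathfrak i_*$ for its densities. The next lemma is the usual argument for Stein's lemma [15, 24].

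**Lemma 6.** (a) There are projections $Q$ commuting with $\sigma_\Lambda$ such that $\omega(Q)\to1$ and $\operatorname{Tr}[\sigma_\Lambda Q]\le e^{-n(\mathfrak d-o(1))}$.

(b) There are operators $\tilde\omega_\Lambda\ge0$, of trace at most one, such that $\|\tilde\omega_\Lambda-\omega_\Lambda\|_1\to0$ and $\tilde\omega_\Lambda\le e^{n(\mathfrak d+o(1))}\sigma_\Lambda$.

*Proof.* Let $\mathfrak s$ be the mean entropy of $\omega$. The quantum Shannon–McMillan theorem [5, Theorem 2.1] gives projections $R$ such that

$$\omega(R)\to1,\qquad \operatorname{Tr}R\le e^{n(\mathfrak s+o(1))},\qquad R\,\omega_\Lambda R\le e^{-n(\mathfrak s-o(1))}R.$$

By (5.3) with $a=h$, there is a spectral projection $\Pi$ of $\sigma_\Lambda$ such that $\omega(\Pi)\to1$ and $\sigma_\Lambda=e^{-n(\mathfrak d+\mathfrak s+o(1))}$ on the range of $\Pi$. For (b), take $\tilde\omega_\Lambda=\Pi R\,\omega_\Lambda R\,\Pi$.

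For (a), let $R'$ project onto the smallest $\sigma_\Lambda$-invariant subspace containing the range of $R$. By (A1), the number of distinct eigenvalues of $\sigma_\Lambda$ is polynomial in $n$. Hence $\operatorname{Tr}R'\le e^{n(\mathfrak s+o(1))}$, and we take $Q=\Pi R'$. ∎

### 5.3 The lower bound

The following construction uses the asymptotic commutativity of macroscopic observables, as in mean field theory [23]. It also uses a standard bound on nested commutators; see [1].

**Proposition 2.** Let $\eta>0$. There are self-adjoint operators $W=W_\Lambda$ commuting with $\sigma_\Lambda$, and constants $C_1,\delta_0>0$, such that

$$\omega\big(\mathbf 1(W\ge\mathfrak i_*-5\eta)\big)\to1.\tag{5.5}$$

Moreover, with $\mathsf W=\frac12(\mathsf L_W+\mathsf R_W)$, for $0<\delta\le\delta_0$,

$$\big\|e^{\delta n\mathsf W}e^{\delta\hat{\mathcal L}_\Lambda}\big\|\le e^{n\delta(C_1\delta+o(1))}.\tag{5.6}$$

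*Proof. Step 1: finitely many minorants suffice.* The maps $\mathsf G_0^s$ form a bounded subset of a finite dimensional space. Choose finitely many $s_j$ such that each $\mathsf G_0^s$ is within $\eta$ of some $\mathsf G_0^{s_j}$. By Lemma 5 and (5.4), $\mathsf G_0^{s_j}$ has a local minorant $B_j$ with $\omega(B_j)\ge\mathfrak i_*-\eta$.

For each $s$ and a corresponding $j$, the operator $B_j-\eta$ is a minorant of $\mathsf G_0^s$. So $A_s=\alpha_{-s}(B_j)-\eta$ belongs to $\mathcal M$, and $\omega(\alpha_s(A_s))\ge\mathfrak i_*-2\eta$. The operators $A_s$ also form a bounded subset of a finite dimensional space. A finite $\eta$-net $\mathcal F$ in this set satisfies

$$\max_{A\in\mathcal F}\omega(\alpha_s(A))\ge\mathfrak i_*-3\eta\quad\text{for all }s.$$

*Step 2: the observable.* Let $a^1,\dots,a^k$ be a basis of the real span of $\{\alpha_s(A):A\in\mathcal F,\ s\in\mathbb R\}$, orthonormal for the normalized trace. Then $\alpha_s(a^j)=\sum_lO_{jl}(s)a^l$ for a group of orthogonal matrices $O(s)$. Let $\mathbb G$ be the closure of this group, which is compact.

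For $A=\sum_jc_ja^j$ and $y\in\mathbb R^k$, write $A(y)=\sum_jc_jy_j$. The function

$$F(y)=\min_{O\in\mathbb G}\ \max_{A\in\mathcal F}A(Oy)$$

is continuous and $\mathbb G$-invariant. By Step 1, it is at least $\mathfrak i_*-3\eta$ at the point $y_\omega=(\omega(a^j))_j$.

Choose a real polynomial $p$ with $F-\eta\le p\le F$ on the ball $|y|^2\le\sum_j\|a^j\|^2$. After averaging over $\mathbb G$, we may assume that $p$ is invariant. Define

$$W=p(\bar a^1,\dots,\bar a^k),$$

where each monomial is averaged over all orderings of its factors. This ordering commutes with linear changes of variables, so $\sigma_\Lambda^{is}W\sigma_\Lambda^{-is}=W$. By (5.3), $\|(W-p(y_\omega))\sqrt{\omega_\Lambda}\|_2\to0$. Since $p(y_\omega)\ge\mathfrak i_*-4\eta$, this proves (5.5).

*Step 3: comparison with the generator.* Consider the C\*-algebra of bounded sequences, indexed by $\Lambda$, of operators on Hilbert–Schmidt space, modulo the sequences tending to zero. The classes of $\mathsf G_\Lambda/n$, $\mathsf L_{\bar a^j}$ and $\mathsf R_{\bar a^j}$ are self-adjoint and commute. They may therefore be viewed as continuous functions $g$, $y_j$ and $y_j'$ on a compact space. Both $y$ and $y'$ take values in the ball of Step 2.

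By (5.2), $g\ge\frac12(A(y)+B(y'))$ for all $A,B\in\mathcal F$. Maximizing pointwise over $A$ and $B$ gives

$$g\ge\tfrac12\big(F(y)+F(y')\big)\ge\tfrac12\big(p(y)+p(y')\big).$$

The right-hand side is the class of $\mathsf W$. Hence

$$\mathsf G_\Lambda/n\ge\mathsf W-o(1).\tag{5.7}$$

*Step 4: exponentiation.* Apart from a scalar, $n\mathsf W$ is a sum of terms acting on boundedly many sites. The norms of the terms touching any given site sum to at most a constant $b$. Indeed, a monomial of degree $j$ contributes $O(n^{j-1})$ such terms, each of norm $O(n^{1-j})$.

Let $k_0$ bound the number of sites in each term of $n\mathsf W$ and of $\hat{\mathcal L}_\Lambda$. For a term $\mathsf Y$ of $\hat{\mathcal L}_\Lambda$,

$$\|\operatorname{ad}_{n\mathsf W}^j(\mathsf Y)\|\le(2bk_0)^j\,j!\,\|\mathsf Y\|.$$

Summing the exponential series gives a constant $C_1$ such that, for $0\le s\le\delta_0=1/(4bk_0)$,

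$$\big\|e^{sn\mathsf W}\hat{\mathcal L}_\Lambda e^{-sn\mathsf W}-\hat{\mathcal L}_\Lambda\big\|\le C_1ns.$$

The map $\mathsf T_s=e^{sn\mathsf W}e^{s\hat{\mathcal L}_\Lambda}$ solves

$$\dot{\mathsf T}_s=\big(n\mathsf W+e^{sn\mathsf W}\hat{\mathcal L}_\Lambda e^{-sn\mathsf W}\big)\mathsf T_s.$$

By (5.7), the real part of the bracket is at most $n(C_1s+o(1))$. Grönwall's lemma gives (5.6). ∎

*Proof of Theorem 2(i).* Take $Q$ from Lemma 6, and set

$$\Pi_W=\mathbf 1(W\ge\mathfrak i_*-5\eta),\qquad T=\Pi_WQ\,\Pi_W,\qquad P=\mathbf 1(T\ge\tfrac12).$$

These operators commute with $\sigma_\Lambda$, and $\omega(T)\to1$. We have $P\le\Pi_W$, $P\le2T$ and $1-P\le2(1-T)$. It follows that $\omega(P)\to1$ and $\operatorname{Tr}[\sigma_\Lambda P]\le2\operatorname{Tr}[\sigma_\Lambda Q]$.

Measure $\{P,1-P\}$ at every time, and accept if the outcome is always $P$. For fixed $m$, this strategy has level $\varepsilon$ for large $\Lambda$, by Lemma 1.

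Since $P\le\Pi_W$, we have $\|\mathsf Pe^{-\delta n\mathsf W}\|\le e^{-\delta n(\mathfrak i_*-5\eta)}$. For $m\ge t/\delta_0$, equations (5.1) and (5.6) give

$$p_\Lambda(P)\le\operatorname{Tr}[\sigma_\Lambda P]\,\|\mathsf Pe^{\delta\hat{\mathcal L}_\Lambda}\|^m\le\exp\big(-n[\mathfrak d+t(\mathfrak i_*-5\eta-C_1t/m)-o(1)]\big).$$

Let $\Lambda$ grow, then let $m\to\infty$, and finally let $\eta\to0$. ∎

### 5.4 The converse

**Lemma 7.** Assume KMS symmetry, and fix $c>0$ and $m\ge1$. Uniformly over projections $P$ that commute with $\sigma_\Lambda$ and satisfy $\omega(P)\ge c$,

$$p_\Lambda(P)\ge e^{-n(\mathfrak d+t\mathfrak i+o(1))}.$$

*Proof.* Put $X=\sqrt{\omega_\Lambda}$ and $\tilde X=\sqrt{\tilde\omega_\Lambda}$. By the Powers–Størmer inequality, $\|X-\tilde X\|_2^2\le\|\omega_\Lambda-\tilde\omega_\Lambda\|_1\to0$. By operator monotonicity, $\sqrt{\sigma_\Lambda}\ge\kappa\tilde X$ with $\kappa^2=e^{-n(\mathfrak d+o(1))}$.

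The map $\mathsf B=\mathsf Pe^{-\delta\mathsf G_\Lambda}\mathsf P$ preserves positive matrices. It is also a positive semidefinite operator on Hilbert–Schmidt space. Using the first property, and then Jensen's inequality with $\|\tilde X\|_2\le1$, we get

$$p_\Lambda(P)=\langle\sqrt{\sigma_\Lambda},\mathsf B^m\sqrt{\sigma_\Lambda}\rangle\ge\kappa^2\langle\tilde X,\mathsf B^m\tilde X\rangle\ge\kappa^2\langle\tilde X,\mathsf B\tilde X\rangle^m.$$

Fix $\eta>0$ and let $\mathsf N=\mathbf 1(\mathsf G_\Lambda\le n(\mathfrak i+\eta))$. Then

$$\langle\tilde X,\mathsf B\tilde X\rangle\ge e^{-\delta n(\mathfrak i+\eta)}\|\mathsf N\mathsf P\tilde X\|_2^2.$$

By Lemma 5, $\|\mathsf NX-X\|_2\to0$. Therefore

$$\|\mathsf N\mathsf P\tilde X\|_2\ge|\langle\mathsf NX,\mathsf P\tilde X\rangle|\ge\operatorname{Tr}[XPXP]-o(1).$$

Finally, $\omega(P)=\langle X,X^{1/2}PX^{1/2}\rangle$. The Cauchy–Schwarz inequality gives $\operatorname{Tr}[XPXP]\ge c^2$. Thus, for large $\Lambda$,

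$$p_\Lambda(P)\ge\kappa^2e^{-tn(\mathfrak i+\eta)}(c^2/2)^{2m}.\qquad∎$$

It remains to treat measurements whose accepted outcomes all have small probability. Such a measurement changes a purification of $\omega_\Lambda$ detectably, and a process with memory can exploit this.

For $\rho\ge0$, let $\mathbb P_\rho$ be the measure on records obtained when the system starts in $\rho$ and evolves under $\mathcal L_\Lambda$.

**Lemma 8.** Let $(\{P_a\},\mathcal A)$ be a monitoring strategy of level $\varepsilon$, and put $c=(1-\varepsilon)^2/36$. Then at least one of the following holds.

(a) The set $\mathcal A$ contains a constant record $(a,\dots,a)$ with $\omega(P_a)\ge c$.

(b) $\mathbb P_{\omega_\Lambda}(\mathcal A)\ge(1-\varepsilon)/2$.

*Proof.* Let $\psi$ purify $\omega_\Lambda$, and put $\psi_a=P_a\psi$ and $p_a=\|\psi_a\|^2$. Call $a$ *light* if $p_a<c$. Let $P_\circ$ be the sum of the light projections, $\phi=P_\circ\psi$ and $p=\|\phi\|^2$.

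Suppose that (a) fails. The process whose channels are all the identity produces only constant records, and it must be accepted with positive probability. So $p>0$. The operator

$$\Theta=P_\circ-p^{-1}|\phi\rangle\langle\phi|$$

is a projection on the purified system, and $\Theta\psi=0$.

Consider the following process, started in $\psi$. At its first step it measures $\{\Theta,1-\Theta\}$ and stores the result. At that step and all later ones, it applies $e^{\delta\mathcal L_\Lambda}$ if the result was $\Theta$, and the identity otherwise. If unobserved it remains in $\psi$, so it has the required history.

If the first outcome $a$ is not light, then $\Theta\psi_a=0$. The record is then constant, and it is rejected.

For light $a$, let $0\le T_a\le1$ be the operator representing the event that the later outcomes under $\mathcal L_\Lambda$ complete $a$ to a record in $\mathcal A$. Since $\|(1-\Theta)\psi_a\|=p_a/\sqrt p$,

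$$\begin{aligned}1-\varepsilon&\le\sum_{a\text{ light}}\Big(\|(1-\Theta)\psi_a\|^2+\langle\Theta\psi_a,T_a\Theta\psi_a\rangle\Big)\\&\le\sum_{a\text{ light}}\Big(\frac{p_a^2}p+\frac{2p_a^{3/2}}{\sqrt p}+\langle\psi_a,T_a\psi_a\rangle\Big)\le3\sqrt c+\mathbb P_{\omega_\Lambda}(\mathcal A).\end{aligned}$$

This is (b). ∎

*Proof of Theorem 2(ii).* Fix $s\in\mathbb R$, and take any monitoring strategy of level $\varepsilon$.

Suppose that Lemma 8(a) holds. The modular group commutes with $\mathsf P_a$ and fixes $\sqrt{\sigma_\Lambda}$. So (5.1) is unchanged when $\mathcal L_\Lambda$ is replaced by $\mathcal L_\Lambda^s$. Lemma 7 for this generator, together with (5.4), gives

$$\mathbb P_{\sigma_\Lambda}(\mathcal A)\ge e^{-n(\mathfrak d+t\,\mathfrak i(\omega\circ\alpha_s)+o(1))}.$$

Suppose instead that Lemma 8(b) holds. By Lemma 6(b),

$$\mathbb P_{\sigma_\Lambda}(\mathcal A)\ge e^{-n(\mathfrak d+o(1))}\,\mathbb P_{\tilde\omega_\Lambda}(\mathcal A)\ge e^{-n(\mathfrak d+o(1))}\Big(\frac{1-\varepsilon}2-o(1)\Big).$$

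Since $\mathfrak i(\omega\circ\alpha_s)\ge0$, the same bound follows. The error terms do not depend on the strategy. Taking the limit in $\Lambda$ and then the infimum over $s$ ends the proof. ∎

**Remark 1.** If the number of outcomes stays bounded as $\Lambda$ grows, Lemma 8 is not needed. Accepting the process that leaves the system untouched already forces case (a), with another constant $c$.

## 6 Examples

### 6.1 Classical chains and replacement channels

Let $(P_{xy})$ be a stochastic matrix with positive entries, and let $\Phi(u)=\sum_{x,y}P_{xy}|x\rangle\langle y|u|y\rangle\langle x|$. For diagonal states $\rho,\rho'$,

$$E_\Phi(\rho,\rho')=\min_{Q:\ \rho Q=\rho'}\ \sum_{x,y}\rho_xQ_{xy}\ln\frac{Q_{xy}}{P_{xy}},$$

where $Q$ runs over stochastic matrices. The inequality $\ge$ is classical convex duality, using diagonal scalar test functions. For the reverse inequality, operator concavity and monotonicity give, for the diagonal blocks $u_{yy}$,

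$$\ln\sum_yP_{xy}u_{yy}\ge\sum_yQ_{xy}\Big((\ln u)_{yy}-\ln\frac{Q_{xy}}{P_{xy}}\Big).$$

So Theorem 1 recovers the classical rate function.

Now let $\Phi=\mathbb E_\sigma$. Then $E_\Phi(\rho,\rho')$ does not depend on $\rho$. Apply Theorem 1 with $m=1$ and $(\rho_0,\rho_1)=(\sigma,\rho')$. A Stein test at time $1$ achieves the exponent $D(\rho'\|\sigma)$. No strategy does better, because the process that replaces $\sigma^{\otimes n}$ by $\rho'^{\otimes n}$ must be accepted. Hence

$$E_{\mathbb E_\sigma}(\rho,\rho')=D(\rho'\|\sigma).$$

With $\mathcal K=\mathbb C$ one obtains only the measured relative entropy, which is strictly smaller for faithful non-commuting states [3]. Operator-valued test functions are therefore necessary in the definition of $E_\Phi$.

### 6.2 Depolarizing and dephasing semigroups

The depolarizing generator $\mathcal L=\mathbb E_\sigma-\mathrm{id}$ is GNS symmetric, and (1.5) reads

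$$\xi_t(\rho)=D(\rho\|\sigma)+t\big(1-(\operatorname{Tr}[\sqrt\rho\sqrt\sigma])^2\big).$$

For $\mathcal L=-\frac12[V,[V,\cdot]]$ with $V=V^*$ and $\sigma=1/d$, every observable commutes with the equilibrium state. The coefficient of $t$ is then the Wigner–Yanase skew information $-\frac12\operatorname{Tr}([\sqrt\rho,V]^2)$, which is thereby an optimal error exponent.

The exponents of Theorems 1 and 2 can differ. On a qubit with Pauli matrices $\mathrm X,\mathrm Z$, take

$$\mathcal L(A)=\mathrm ZA\mathrm Z-A+\mathbb E(A)-A.$$

This generator is primitive and GNS symmetric, with $\sigma=1/2$. Put $N_\vartheta=\cos\vartheta\,\mathrm X+\sin\vartheta\,\mathrm Z$ and $\rho=\frac12(1+\frac45N_{\pi/4})$. Then $I_{\mathcal L}(\rho)=2/5$.

For $u=1+bN_\vartheta$, we have

$$\operatorname{Tr}[\rho\ln u]=\tfrac12\ln(1-b^2)+\tfrac45\operatorname{artanh}(b)\cos(\vartheta-\tfrac\pi4).$$

Under the semigroup, $\dot b=-(1+2\cos^2\vartheta)b$ and $\dot\vartheta=\sin2\vartheta$. At $b=1/2$, the expression in (1.4) therefore equals

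$$j(\vartheta)=(1+2\cos^2\vartheta)\,\frac{8\cos(\vartheta-\frac\pi4)-5}{15}+\frac{2\ln3}5\,\sin2\vartheta\,\sin(\vartheta-\tfrac\pi4).$$

Here $j(\pi/4)=2/5$ and $j'(\pi/4)=\frac25(\ln3-1)>0$. Thus $J_{\mathcal L}(\rho,0)>I_{\mathcal L}(\rho)$. Alternating the two tests of Section 4.1 is strictly better than monitoring any one observable.

### 6.3 Tensorization

Let $\mathcal L$ be primitive and KMS symmetric, acting independently at each site of $\mathbb Z$. Let $\alpha_2(\mathcal L^{(k)})$ be the best constant in (1.3) for $k$ copies. Then

$$\inf_k\alpha_2(\mathcal L^{(k)})=\inf\big\{\mathfrak i_*(\omega)/\mathfrak d(\omega):\ \omega\text{ ergodic},\ \mathfrak d(\omega)>0\big\}.$$

For the inequality $\le$, apply (1.3) to the marginals of $\omega\circ\alpha_s$. For the reverse inequality, let $\tau$ be a state on $k$ sites, and let $\omega$ be the average of the $k$ translates of $\tau^{\otimes\mathbb Z}$. This state is ergodic, and $k\,\mathfrak d(\omega)=D(\tau\|\sigma^{\otimes k})$. By convexity, $k\,\mathfrak i_*(\omega)\le I_{\mathcal L^{(k)}}(\tau)$.

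The logarithmic Sobolev constant thus tensorizes exactly when product states have the smallest relative gain from monitoring among all ergodic states.

### 6.4 Gibbs samplers

For a Hamiltonian satisfying (A1), the heat-bath and Davies generators satisfy (A2) [19]. The first is KMS symmetric and the second is GNS symmetric. Theorem 2 gives their optimal monitoring exponents at every positive temperature, also when several phases coexist.

For Davies generators, the two terms of the exponent vanish together, in analogy with Holley's theorem [16]. Let $a$ run over a self-adjoint basis of the operators at site $0$. Decompose $a=\sum_\lambda a(\lambda)$, where $\alpha_s(a(\lambda))=e^{is\lambda}a(\lambda)$. The Lindblad operators of $\mathcal L_0$ are $\sqrt{\chi(\lambda)}\,a(\lambda)$, with rates $\chi(\lambda)=e^\lambda\chi(-\lambda)>0$. Then

$$I_0(\tau)=\tfrac12\sum_{a,\lambda}\chi(\lambda)\,\big\|a(\lambda)\sqrt\tau-e^{-\lambda/2}\sqrt\tau\,a(\lambda)\big\|_2^2.$$

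By Lemma 5, $\mathfrak i(\omega)=0$ if and only if $a(\lambda)\,\omega_\Delta=e^{-\lambda}\omega_\Delta\,a(\lambda)$ for all $a$, $\lambda$ and all large $\Delta$. Equivalently,

$$\omega(b\,a(\lambda))=e^{-\lambda}\,\omega(a(\lambda)\,b)\quad\text{for all local }b.$$

The translates of the operators $a(\lambda)$ generate the local algebra, so this is the KMS condition for $\omega$. For translation invariant states, the KMS condition is equivalent to the Gibbs variational principle $\mathfrak d(\omega)=0$ [7, Theorem 6.2.42]. Monitoring a Davies sampler therefore strictly improves the Stein exponent of every ergodic state that is not an equilibrium state.
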